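# A\* Sampling with Probability Matching under Adaptive Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A\* sampling draws a sample by searching for the maximum of a Gumbel process, selecting and splitting one subset of the state space per round. Probability matching (PM) is known to have at most twice the optimal stochastic regret when there are two subsets that are never split. Sellke and Valiant recently proved the same factor for any number of bandit arms with fixed scores. In A\* sampling, however, subsets split and the best remaining subset keeps changing. We prove that PM keeps the sharp factor 2 in this setting, for every splitting rule and every horizon.

We then study the work needed to find the exact sample, for which PM has no constant guarantee. We show that PM conditioned on improving the best value found so far wastes at most 4 times as many rounds as any other rule, and takes at most 3 times as long, in expectation. If its selection probabilities are only computed to within total variation distance $1-\beta$, the factor 3 becomes $3\beta^{-2}(1+2\log(1/\beta))$. In our general search model, the constant 4 and the order in $\beta$ are sharp, and 3 cannot be lowered below $81/29$.

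## 1 Introduction

Many tasks in probabilistic inference require samples from a distribution known only up to normalization. The Gumbel process reduces such a task to maximizing a randomly perturbed log-density. A\* sampling (Maddison et al., 2014) solves this maximization by refining a partition of the state space, so its cost depends on which subset it refines next.

Anonymous (n.d.) proposed to make this choice by probability matching, also called Thompson sampling. Their Lemma 1 states that, for two subsets that are never split, PM has at most twice the stochastic regret of the optimal rule. It adapts the two-armed theorem of Guha & Munagala (2014). They leave open the general case and the accuracy required of their Monte-Carlo estimator. The strongest related result we know is due to Sellke & Valiant (2026), who prove the factor 2 for any number of independent arms. Their arms do not split, and each has one fixed score.

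Two other lines of work are related. Stochastic probing looks for an extreme value among independent variables, each revealed by one query (Wang et al., 2021; Al-Thani & Nagarajan, 2025). In scheduling, a weighted round-robin rule is 2-competitive for weighted completion time under precedence constraints (Jäger & Warode, 2023). That rule is a deterministic analogue of our conditional PM, with weights that observations do not update.

**Contributions:** Theorem 1 proves the factor 2 for any number of subsets, with adaptive splitting and a moving target. Theorems 2 and 3 compare with rules that are charged only until they find the exact sample. Theorem 3 also covers inexact selection probabilities, all moments of the search time, and the error of the output under a fixed budget. The simulation of a competing rule and the idea of swapping unobserved arms come from Sellke & Valiant (2026). The new ingredients are three inequalities about the *order* in which an adaptive rule first visits independent subsets (Lemmas 1–3).

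## 2 Preliminaries

We recall A\* sampling and then isolate the properties that our proofs use.

### 2.1 Gumbel process and A\* sampling

Let $Q$ be a nonatomic proposal distribution on $\Omega$. Let $P\ll Q$ be the target, and let $r$ be a positive multiple of $dP/dQ$. Consider a Poisson process of points $(x,g)$ with intensity $Q(dx)e^{-g}dg$, and call $g+\log r(x)$ the *value* of a point.

The search starts from a finite partition of $\Omega$, each part having truncation level $L=\infty$. Processing a subset $S$ reveals its unrevealed point with the largest $g$. Then $S$ is replaced by a finite partition of itself, each part having $L=g$. Parts of $Q$-measure zero are discarded. The splitting rule is fixed but arbitrary: it may depend on the points revealed at $S$ and its ancestors, and it may leave $S$ whole.

We use two standard facts (Maddison et al., 2014; Maddison, 2016).

- The location of the point of largest value has law $P$.
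- Given the revealed points, the unrevealed points of the current subsets form independent Poisson processes, with the above intensity restricted to $S\times(-\infty,L(S))$.

The largest unrevealed value $G_P(S)$ in $S$ therefore has conditional distribution function
$$\Pr(G_P(S)\le z)=\exp\Big(-\int_S\big(r(x)e^{-z}-e^{-L(S)}\big)_+\,Q(dx)\Big).\tag{1}$$

### 2.2 Search forests

**Definition 1 (Search forest).** Consider a random forest with finitely many roots, in which every node has a finite positive number of children. Nodes are labelled by finite integer sequences. Each node $v$ has a hidden *score* $\theta_v\in[-\infty,\infty)$ and an *observation* in a standard Borel space, which includes its number of children. For a finite ancestor-closed set $D$, the *collection* $Collect(D)$ consists of the nodes outside $D$ that are roots or have their parent in $D$. We require:

- *(independence)* Given the observations on $D$, the subtrees rooted in $Collect(D)$, with their scores and observations, are independent.
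- *(monotonicity)* The score of a child is at most that of its parent.
- *(no ties)* Almost surely, in every collection the largest score is finite and the finite scores are distinct.

**Definition 2 (Valued search forest).** A search forest is *valued* if each observation includes a value in $[-\infty,\infty)$, each score $\theta_v$ is the maximum value in the subtree of $v$, and, given the observations on any $D$, the scores in $Collect(D)$ have no atoms in $\mathbb R$. The node of largest value is then almost surely unique. We call it the *winner*.

A\* sampling is a valued search forest with $\theta_S=G_P(S)$. Indeed, the point of $S$ with the $k$-th largest $g$ is revealed within $k$ levels of the subtree of $S$. Only finitely many values exceed any real level, and (1) is continuous. Every collection contains a subset with $P(S)>0$, whose score is finite. The winner carries the exact sample.

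A *rule* $\mathcal A$ selects a node of the current collection in each round and sees its observation. It may use the history, independent randomness and full knowledge of the law of the forest. We write $D_t$ for the set processed in the first $t$ rounds, and put
$$M(D)=\max_{v\in Collect(D)}\theta_v .$$
A rule's choices depend on the forest only through past observations, so independence also holds given its history.

## 3 Challenges of probability matching under splitting

The first challenge is that the target moves. With fixed scores, an arm that is wrong now is still wrong when a competing rule plays it later. The proof of Sellke & Valiant (2026) uses this fact. In A\* sampling, a subset that is wrong now may become the best one once better points have been removed.

Some restriction on the movement is necessary. Take two infinite paths with uninformative observations and independent constant scores, uniform on $(0,1)$. Add a third path with score $-1$ at its root and $2$ afterwards. PM never selects the third path and makes $T/2$ expected mistakes in $T$ rounds. Always selecting that path makes one mistake.

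The second challenge is that PM ignores the best value already found. Take three infinite paths with independent values, where the $d$-th node has a value uniform on $(-d-1,-d)$ except as follows.

- The root of the first path has a value uniform on $(2,3)$.
- The $d$-th node of the second has a value uniform on $(\frac1{d+1},\frac1d)$.
- With probability $1/N$, the $N$-th node of the third has a value uniform on $(3,4)$.

Processing the first root and then following the third path finds the winner in 2 rounds on average. PM selects the third path with probability $1/N$ per round until it reaches the $N$-th node. It therefore needs at least $N^{-1}\cdot N^2=N$ rounds on average.

The third challenge is that selection probabilities must be estimated. In bandits, even a small constant inference error can give Thompson sampling linear regret (Phan et al., 2019).

## 4 Probability matching under splitting

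We address these three challenges in turn.

### 4.1 Stochastic regret with a moving target

PM selects each node with its conditional probability of having the largest score in the current collection. If a rule $\mathcal A$ selects $a_t$ in round $t$, its stochastic regret is
$$R_{\mathcal A}(T)=\mathbb E\sum_{t=1}^T\mathbb 1\big[\theta_{a_t}<M(D_{t-1})\big].$$

**Theorem 1.** *In every search forest, and in particular in A\* sampling with any splitting rule,*
$$R_{PM}(T)\le 2R_{\mathcal A}(T)\qquad\text{for every rule }\mathcal A\text{ and every }T.$$

Lemma 1 of Anonymous (n.d.) is stated for a fixed best subset, while its proof works with the best *unrevealed* Gumbel value. Theorem 1 contains both versions. For the second, take two roots and no splitting. For the first, also give every node the score of its root.

More generally, paths with constant scores give the theorem of Sellke & Valiant (2026) for finitely many arms. Our proof uses only the order of the scores, so ties between arms may be broken by index. The proof is in Appendices A and B.

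### 4.2 Conditioning on an improvement

From now on the forest is valued. Let $\tau_{\mathcal A}$ be the round in which $\mathcal A$ processes the winner, or $\infty$ if it never does. A round $t\le\tau_{\mathcal A}$ is *wasted* if the subtree of the selected node does not contain the winner. Let $W_{\mathcal A}$ be the expected number of wasted rounds. This is the stochastic regret up to time $\tau_{\mathcal A}$, so a rule pays nothing for confirming that it has found the winner.

Let $m$ be the largest value seen so far, initially $-\infty$. *Conditional probability matching* (CPM) selects $v$ with probability
$$p_v=\Pr\big(\theta_v=M(D_t)\ \big|\ \text{history},\ M(D_t)>m\big).\tag{2}$$
If an improvement has conditional probability zero, it selects arbitrarily.

**Theorem 2.** *In every valued search forest, $W_{CPM}\le4W_{\mathcal A}$ for every rule $\mathcal A$.*

The proof is in Appendix C.

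### 4.3 Conditional probability matching with an estimator

The balanced-tree sampler of Anonymous (n.d., Section 4.3) draws an estimated maximum by inverting its distribution function $U$ at a uniform point of $(0,1)$. To condition on an improvement, one draws that point from $(U(m),1)$ instead, provided $U(m)<1$. We measure the quality of any approximation to (2) as follows.

**Definition 3.** Let $0<\beta\le1$. A rule is *$\beta$-accurate* if, whenever (2) is defined, its selection probabilities $\hat p$ given the history satisfy $\sum_v\min(\hat p_v,p_v)\ge\beta$.

Equivalently, the total variation error in each round is at most $1-\beta$. CPM itself is 1-accurate.

**Theorem 3.** *In a valued search forest, let $\tau$ be the time at which a $\beta$-accurate rule processes the winner, and put*
$$C_\beta=3\beta^{-2}\big(1+2\log(1/\beta)\big).$$
*For every rule $\mathcal A$, every real $s\ge1$ and all integers $n,T\ge1$,*
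$$(\mathbb E\tau^s)^{1/s}\le sC_\beta\,(\mathbb E\tau_{\mathcal A}^s)^{1/s},\tag{3}$$
$$\Pr(\tau>n)\le2C_\beta\Pr(\tau_{\mathcal A}>T)+e^{1-n/(C_\beta T)}.\tag{4}$$
*In particular, $\mathbb E\tau_{CPM}\le3\,\mathbb E\tau_{\mathcal A}$.*

The proof is in Appendix D. Estimation errors thus do not accumulate: any fixed error below 1 costs only a constant factor.

If A\* sampling stops after $n$ rounds and returns its best point, the output is the exact sample on the event $\{\tau\le n\}$. Hence (4) also bounds the total variation distance between the output law and $P$. For example, if some rule finds the exact sample within $T$ rounds with probability at least $1-\delta$, the error of CPM is at most $6\delta+e^{1-n/(3T)}$. CPM need not know $T$ or $\delta$.

## 5 Tightness of the bounds

The first example below is an instance of A\* sampling. The others are valued search forests.

### 5.1 The factor 2

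Take two unsplit subsets with $Q(S_i)=1/2$ and $P(S_2)=\varepsilon$. Let $r=P(S_i)/\eta$ on a part of $S_i$ of $Q$-measure $\eta$, and $r=0$ elsewhere. The integral in (1) is $(P(S_i)e^{-z}-\eta e^{-L(S_i)})_+$.

Fix $T$ and let $\eta\to0$. The law of the first $T$ truncation levels of each subset does not depend on $\eta$. So in each round the conditional probability that $S_2$ is best tends to $\varepsilon$. Thus $R_{PM}(T)\to2\varepsilon(1-\varepsilon)T$, while the regret of always selecting $S_1$ tends to $\varepsilon T$. Letting $\varepsilon\to0$ shows that 2 is sharp at every horizon.

### 5.2 The factor 4

The remaining examples use infinite paths with independent values. The $d$-th node of a path has a value uniform on $(-d-1,-d)$, with one exception. Path $j$ is independently *on* with probability $\alpha_j$, and then its $d_j$-th node, the *prize node*, has a value uniform on $(j,j+1)$. To *dig* a path is to process it through its prize node.

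Take $\alpha_j=1/j$ for $1\le j\le K$. Then no path in $(j,k]$ is on with probability $j/k$, and the highest of these $K$ paths that is on is uniformly distributed.

Until a prize node is processed, the probabilities (2) remain the prior winning probabilities. Suppose that during this phase a rule uses fixed probabilities $\hat p_j\le d_j/N$. By the law of large numbers, the phase lasts at least $(1-o(1))N$ rounds in expectation as $N\to\infty$. We always take this limit first, along $N$ for which the depths are integers.

For the factor 4, add a path $K+1$ with $\alpha_{K+1}=1-1/K$. Then $p_{K+1}=1-1/K$ and $p_j=K^{-2}$ for $j\le K$. Put $d_j=Np_j$. Each round of the initial phase of CPM is wasted with probability $1-\sum_jp_j^2\ge2(K-1)/K^2$.

A competing rule digs $K,K-1,\dots$ until one is on, and then digs $K+1$. It wastes at most $N(K+1)/(2K^2)$ rounds on average. The limiting ratio is at least $4(K-1)/(K+1)$, so Theorem 2 is sharp.

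### 5.3 The factor 3

Use paths $1,\dots,K$ with $d_j=N/K$, where $9\mid K$. Then $\mathbb E\tau_{CPM}\ge(1-o(1))N$.

A competing rule cuts the indices into blocks $(xK,yK]$ at the fractions $0,\frac13,\frac23,\frac89,1$. It visits the blocks from lowest to highest, and in each block digs in decreasing order until a path is on. Path $j\in(xK,yK]$ is dug by time $\tau_{\mathcal A}$ exactly when no path in $(j,yK]$ is on and some path above $xK$ is on. This has probability $j/(yK)-x$. As $K\to\infty$,
$$\frac{\mathbb E\tau_{\mathcal A}}N\to\sum_{\text{blocks}}\Big(\frac{y^2-x^2}{2y}-x(y-x)\Big)=\frac16+\frac5{36}+\frac5{108}+\frac1{162}=\frac{29}{81}.$$
So the worst-case ratio of CPM for expected time lies between $81/29>2.79$ and 3.

### 5.4 The dependence on accuracy

Let $K=2^n$, $\Delta=\{2,4,\dots,2^n\}$ and $\beta=n/K$. Put $d_j=N/K$ for $j\in\Delta$ and $d_j=1$ otherwise. Add one path with no prize node. Consider the rule that, until it processes a prize node, selects each $j\in\Delta$ with probability $1/K$ and the added path otherwise. Afterwards it follows CPM. This rule is $\beta$-accurate and has $\mathbb E\tau\ge(1-o(1))N$.

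A competing rule first processes the prize nodes outside $\Delta$. It then digs, in increasing order, the paths of $\Delta$ above the highest path found to be on. Path $j\in\Delta$ is dug by time $\tau_{\mathcal A}$ only if some $k\in\Delta$ with $k\ge j$ wins and no path in $(j,k]\setminus\Delta$ is on. For a given $k$ this has probability
$$\frac1K\cdot\frac jk\prod_{i\in\Delta\cap(j,k]}(1-1/i)^{-1}\le\frac{2j}{Kk}.$$
Summing over $j\le k$ in $\Delta$ gives $\mathbb E\tau_{\mathcal A}\le K+4nN/K^2$. The limiting ratio is at least $K^2/(4n)\ge\frac14\beta^{-2}\log_2(1/\beta)$. Hence $C_\beta$ has the right order as $\beta\to0$, including the logarithm.

## 6 Conclusion and future work

PM keeps the factor 2 when subsets split and the best remaining subset changes. Conditioning on an improvement gives constant-factor guarantees for finding the exact sample, and the guarantee on time survives large errors in the selection probabilities.

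Three questions remain open. The first is the exact constant for expected time, which lies in $[81/29,3]$. The second is whether the lower bounds of Sections 5.2–5.4 can be realized by Gumbel processes. The third is which estimators achieve a given accuracy $\beta$ cheaply. Theorem 3 shows what accuracy suffices, but does not certify a particular estimator.

## References

Hessa Al-Thani and Viswanath Nagarajan. Identifying approximate minimizers under stochastic uncertainty. *arXiv:2504.17019*, 2025.

Anonymous. A\* sampling with probability matching. Manuscript under double-blind review, n.d.

Adriano M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

Sudipto Guha and Kamesh Munagala. Stochastic regret minimization via Thompson sampling. In *COLT*, pp. 317–338, 2014.

Sven Jäger and Philipp Warode. Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs. *arXiv:2309.12031*, 2023.

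Chris J. Maddison. A Poisson process model for Monte Carlo. *arXiv:1602.05986*, 2016.

Chris J. Maddison, Daniel Tarlow, and Tom Minka. A\* sampling. In *Advances in Neural Information Processing Systems*, pp. 3086–3094, 2014.

My Phan, Yasin Abbasi-Yadkori, and Justin Domke. Thompson sampling with approximate inference. *arXiv:1908.04970*, 2019.

Mark Sellke and Gregory Valiant. Thompson sampling is 2-competitive for mistakes. *arXiv:2607.12389*, 2026.

Weina Wang, Anupam Gupta, and Jalani Williams. Probing to minimize. *arXiv:2111.01955*, 2021.

## A The order induced by a competing rule

Run the rule under study and a competing rule $\mathcal A$ on the same forest, with independent random seeds. Fix the seed of $\mathcal A$; each one-round inequality below can then be averaged over it. Let $a_1,a_2,\dots$ be the nodes that $\mathcal A$ processes in its own run.

For a finite ancestor-closed $D$, let $c_1,c_2,\dots$ be this list with the members of $D$ deleted. We call it the *continuation from $D$*. It satisfies $c_i\in Collect(D\cup\{c_1,\dots,c_{i-1}\})$.

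Now condition on the history of the rule under study after $t$ rounds, and take $D=D_t$. Number its collection $1,\dots,K$, and call the subtree $\omega_j$ rooted at $j$ a *box*. The boxes are independent, and the rule's next choice $J$ is independent of them. Put $M=\max_j\theta_j$ and $I=\arg\max_j\theta_j$.

The continuation can first enter box $j$ only at the node $j$. Write $j\prec k$ if it enters $j$ before $k$, placing the boxes it never enters last, in numerical order. Let $E_j=\{k:k\prec j\}$.

Given the full contents of the boxes entered so far, one can simulate $\mathcal A$ until it enters a new box, or forever if it does not. This gives the following property.

**Adaptivity.** *For fixed $j$, $n$ and $E\not\ni j$, the events $\{E_j=E\}$ and $\{E_j=E,\ j\in\{c_1,\dots,c_n\}\}$ depend only on $(\omega_k)_{k\in E}$.*

Let $\tilde\omega$ be an independent copy of the boxes, with scores $\tilde\theta_j$, maximum $\tilde M$ and maximizer $\tilde I$. The order $\prec$ is always computed from $\omega$. To *swap* a fixed set of boxes is to exchange $\omega_k$ and $\tilde\omega_k$ for each $k$ in the set. A swap preserves the joint law. If the set is disjoint from $E$, it also preserves the two events above.

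For $j\ne k$, the pair $(\theta_j,\tilde\theta_k)$ has the law of $(\theta_j,\theta_k)$, so it almost surely has no finite tie. All probabilities in Lemmas 1–3 are conditional on the history.

## B Proof of Theorem 1

Fix $n\ge1$, and let $O$ be the set of boxes entered by $c_1,\dots,c_n$. It is an initial segment of $\prec$. The following lemma counts a visit as a mistake only if a box *not yet entered* is better. This remains valid when the scores inside entered boxes fall.

**Lemma 1.** *Let $\Lambda=\{\tilde I\in O\text{ and }\theta_{\tilde I}<\theta_k\text{ for some }k\succ\tilde I\}$. Then*
$$\Pr(\Lambda)+\Pr(I\notin O,\ \tilde I\notin O)\ge\tfrac12\Pr(I\ne\tilde I).$$

*Proof.* By symmetry, $\Gamma=\{I\ne\tilde I,\ M>\tilde M\}$ has probability $\frac12\Pr(I\ne\tilde I)$. On $\Gamma$, either both maximizers lie outside $O$, or one of the following occurs:
$$\Gamma_1=\Gamma\cap\{\tilde I\in O,\ \tilde I\prec I\},\qquad\Gamma_2=\Gamma\cap\{I\in O,\ I\prec\tilde I\}.$$
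Taking $k=I$ shows that $\Gamma_1\subseteq\Lambda\cap\{M>\tilde M\}$.

On $\Gamma_2\cap\{I=j,\ E_j=E\}$, swap all boxes outside $E$, and mark the new quantities with primes. By adaptivity, $j$ still lies in $O$ and still has predecessor set $E$. The number $\theta_j$ is strictly the largest of all $2K$ scores, and it moves to the copy. So $\tilde I'=j$ and $\tilde M'>M'$. Moreover, $k=\tilde I$ lies outside $E\cup\{j\}$, and
$$\theta'_j=\tilde\theta_j<\tilde\theta_k=\theta'_k.$$
The image therefore lies in $\Lambda\cap\{\tilde M>M,\ \tilde I=j,\ E_j=E\}$. Summing over $j$ and $E$ gives $\Pr(\Gamma_2)\le\Pr(\Lambda\cap\{\tilde M>M\})$. Hence $\Pr(\Gamma_1)+\Pr(\Gamma_2)\le\Pr(\Lambda)$. □

*Proof of Theorem 1.* Count the mistakes in the first $n$ steps of the continuation from $D$:
$$H(D,n)=\sum_{i=1}^n\mathbb 1\big[\theta_{c_i}<M(D\cup\{c_1,\dots,c_{i-1}\})\big].$$
Then $\mathbb EH(\emptyset,T)=R_{\mathcal A}(T)$ and $H(D,0)=0$.

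If $D\subseteq D'$, every node of $Collect(D')$ lies in the subtree of a node of $Collect(D)$. By monotonicity, $M(D')\le M(D)$.

Let $j\in Collect(D)$. The first $n-1$ entries of the continuation from $D\cup\{j\}$ are $c_1,\dots,c_n$ with one entry deleted. That entry is $j$ if $j\in O$, and $c_n$ otherwise. Each retained entry is now processed after a superset of the nodes that preceded it before, so it cannot become a new mistake. Thus
$$H(D,n)-H(D\cup\{j\},n-1)\ge\mathbb 1[\text{the deleted entry was a mistake}].$$

The deleted entry was a mistake in each of two disjoint cases.

1. Suppose $j\in O$ and $\theta_j<\theta_k$ for some $k\succ j$. Then $k$ is still in the collection when $j$ is processed.
2. Suppose $j\notin O$ and $I\notin O$. Then $c_n$ lies in a box $k\in O$, so $\theta_{c_n}\le\theta_k<\theta_I$, and $I$ is still in the collection.

For PM, the pair $(\omega,J)$ has the same conditional law as $(\omega,\tilde I)$. Lemma 1 with $n=T-t$ therefore gives
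$$\mathbb E\big[H(D_t,T-t)-H(D_{t+1},T-t-1)\big]\ge\tfrac12\Pr(\text{PM errs in round }t+1).$$
Summing over $0\le t<T$ gives $R_{\mathcal A}(T)\ge\frac12R_{PM}(T)$. □

## C Proof of Theorem 2

In a valued forest, the winner is unprocessed after $t$ rounds exactly when $M>m$, almost surely. Put
$$q_j=\Pr(I=j,\ M>m),\qquad\rho=\sum_jq_j.$$
Histories with $\rho=0$ contribute nothing below, so assume $\rho>0$. Then $p_j=q_j/\rho$.

**Lemma 2.** $\displaystyle\sum_jq_j\Pr(j\prec I,\ M>m)\ge\frac14\Big(\rho^2-\sum_jq_j^2\Big).$

*Proof.* Let $Y=\min(M,\tilde M)$, and define
$$\Lambda=\{\tilde I\prec I,\ Y>m\},\qquad\Gamma=\{I\ne\tilde I,\ Y>m\}.$$
The claim is that $\Pr(\Gamma)\le4\Pr(\Lambda)$. Put $\Lambda_{j,E}=\Lambda\cap\{\tilde I=j,\ E_j=E\}$.

Partition $\Gamma$ into the events $\Gamma_{j,E}$ on which $j$ is the first box with $\max(\theta_j,\tilde\theta_j)\ge Y$ and $E_j=E$. On $\Gamma_{j,E}$, both scores of every box in $E$ are below $Y$, so $I,\tilde I\notin E$. The swap $\sigma$ of all boxes outside $E$ therefore maps $\Gamma_{j,E}$ to itself and exchanges $(I,M)$ with $(\tilde I,\tilde M)$. Four cases cover $\Gamma_{j,E}$.

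1. $j=\tilde I$. This part lies in $\Lambda_{j,E}$.
2. $j=I$. The swap $\sigma$ maps this part into case 1.
3. $j\notin\{I,\tilde I\}$ and $\theta_j\ge Y$. Then almost surely $\tilde\theta_j<\tilde M<\theta_j<M$. Swapping box $j$ alone makes $j$ the maximizer of the copy, with a score above $m$. It leaves $I$, $M$ and $E_j$ unchanged. So the image lies in $\Lambda_{j,E}$.
4. $j\notin\{I,\tilde I\}$ and $\tilde\theta_j\ge Y$. The swap $\sigma$ maps this part into case 3.

Each case has probability at most $\Pr(\Lambda_{j,E})$. Summing over $j$ and $E$ finishes the proof. □

*Proof of Theorem 2.* Given the history, CPM wastes round $t+1$ with probability
$$\sum_j\frac{q_j}{\rho}(\rho-q_j)=\frac{\rho^2-\sum_jq_j^2}{\rho}\le4\Pr(J\prec I,\ M>m),$$
by Lemma 2. It suffices to show that the number of rounds in which $J\prec I$ and $M>m$ is at most the number of rounds that $\mathcal A$ wastes.

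If $\tau_{\mathcal A}=\infty$, then $\mathcal A$ wastes infinitely many rounds. Otherwise, consider a round with $J\prec I$ and $M>m$. The winner lies in box $I$, so $\mathcal A$ processes $I$ by time $\tau_{\mathcal A}$. It processes $J$ earlier, and that round of $\mathcal A$ is wasted. Different rounds of CPM select different nodes, so no round of $\mathcal A$ is counted twice. □

## D Proof of Theorem 3

We keep the notation of Appendix C.

**Lemma 3.** *If $0\le w_j\le q_j$ and $\sum_jw_j=\beta\rho$, then*
$$V:=\sum_jw_j\Pr(j\preceq I,\ M>m)\ge\rho^2/C_\beta.$$

*Proof.* Let $F_j$ be the distribution function of $\theta_j$, which is continuous on $\mathbb R$. Put $\lambda_j=w_j/q_j\in[0,1]$, with $\lambda_j=0$ if $q_j=0$. For a set $E$ of boxes write
$$F_E=\prod_{k\in E}F_k,\qquad\Phi_E=\prod_{k\in E}F_k^{\lambda_k},$$
and omit the subscript when $E$ contains every box.

All integrals in $z$ are over the interval $\{z>m:F(z)>0\}$, on which $F\ge1-\rho$. On this interval define the measures
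$$\mu_j(dz)=\lambda_j\prod_{k\ne j}F_k(z)\,dF_j(z),\qquad\mu_E=\sum_{k\in E}\mu_k=\frac F{\Phi_E}\,d\Phi_E.$$
The total mass of $\mu_j$ is $w_j$.

*Step 1: decomposition by level.* For $E\not\ni j$, let
$$\pi_{j,z}(E)=\Pr(E_j=E\mid\theta_k\le z\text{ for all }k\in E).$$
By adaptivity and independence, this is unchanged if we condition on $\theta_k\le z$ for all $k\ne j$. Hence $\sum_E\pi_{j,z}(E)=1$.

Write $V=V_1+V_2$, where
$$V_1=\sum_k\int\Pr(k\preceq I,\ m<M<z)\,\mu_k(dz),\qquad V_2=\sum_j\int\Pr(j\preceq I,\ M>z)\,\mu_j(dz).$$
For $V_1$, apply Fubini's theorem, drop the term $k=I$, and condition on $I=j$ and $M=z$:
$$\begin{aligned}V_1&\ge\mathbb E\big[\mathbb 1[M>m]\,\mu_{E_I}((M,\infty))\big]\\&=\sum_j\int\sum_E\pi_{j,z}(E)\,\mu_E((z,\infty))\prod_{k\ne j}F_k(z)\,dF_j(z).\end{aligned}$$
Since $\lambda_j\le1$, replacing the last measure by $\mu_j$ preserves the lower bound.

For $V_2$, observe that $j\preceq I$ whenever $M>z$ and all scores in $E_j$ are at most $z$. Therefore
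$$\Pr(j\preceq I,\ M>z)\ge\sum_E\pi_{j,z}(E)F_E(z)-F(z).$$
Together these give
$$V\ge\sum_j\int\sum_E\pi_{j,z}(E)\Big[\mu_E((z,\infty))+F_E(z)-F(z)\Big]\mu_j(dz).\tag{5}$$

*Step 2: removing the dependence on the order.* The function $F/\Phi_E$ is nondecreasing, and $F_{E^c}\le\Phi_{E^c}$. These two facts give, respectively,
$$\mu_E((z,\infty))\ge F(z)\Big(\frac1{\Phi_E(z)}-1\Big),\qquad F_E(z)-F(z)\ge F(z)\Big(\frac1{\Phi_{E^c}(z)}-1\Big).$$
By the AM–GM inequality, the bracket in (5) is at least $2F(\Phi^{-1/2}-1)$ for every $E$.

Let $\gamma=F/\Phi$, a nondecreasing function with values in $[0,1]$. Since $\sum_j\mu_j=\gamma\,d\Phi$, we obtain
$$V\ge\int2\gamma^2(\sqrt\Phi-\Phi)\,d\Phi,\qquad\int\gamma\,d\Phi=\beta\rho.$$

The function $\Phi$ is continuous, nondecreasing and at least $1-\rho$. Substitute $\Phi=1-\rho u$, using a generalized inverse where $\Phi$ is flat. Then $\gamma$ becomes a nonincreasing function $h(u)$ on an interval $(0,u_0)$ with $u_0\le1$. Extend it by zero to $(0,1)$. With $\kappa(y)=2(\sqrt{1-y}-(1-y))$, we have
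$$V\ge\rho\int_0^1h(u)^2\kappa(\rho u)\,du,\qquad0\le h\le1,\qquad\int_0^1h=\beta.$$

*Step 3: a one-dimensional minimization.* The function $\kappa$ is concave, with $\kappa(0)=0$ and $\int_0^1\kappa=\frac13$. So $\kappa(yu)\ge y\kappa(u)$ for $y,u\in[0,1]$, and
$$\int_0^y\kappa(u)\,du\ge\frac{y^2}3=\int_0^y\frac{2u}3\,du.$$
The nonincreasing function $h^2$ is a nonnegative mixture of indicators of intervals $(0,y)$. It follows that
$$V\ge\rho^2\int_0^1h^2\kappa\,du\ge\frac{2\rho^2}3\int_0^1uh^2\,du.$$

Choose $\ell\ge0$ with $e^{-\ell}(1+\ell)=\beta$. Put $a=e^{-\ell}$ and $h_0(u)=\min(1,a/u)$, so that $\int_0^1h_0=\beta$. Pointwise,
$$uh^2\ge uh_0^2+2uh_0(h-h_0)\ge uh_0^2+2a(h-h_0).$$
The second inequality holds because $uh_0=a$ for $u\ge a$, while $uh_0<a$ and $h\le h_0$ for $u<a$. Integrating gives $\int uh^2\ge\int uh_0^2=a^2(\frac12+\ell)$. Hence
$$V\ge\frac{\rho^2\beta^2}3\cdot\frac{1+2\ell}{(1+\ell)^2}.$$

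Finally, $\log(1/\beta)=\int_0^\ell\frac x{1+x}\,dx\ge\frac{\ell^2}{2(1+\ell)}$, and so
$$\frac{(1+\ell)^2}{1+2\ell}=1+\frac{\ell^2}{1+2\ell}\le1+2\log(1/\beta).\qquad\square$$

*Proof of Theorem 3.* Write $C=C_\beta$ and $f_t=\Pr(\tau>t)$. Let $Z_t$ be the indicator that $\tau>t$ and that $J\preceq I$ in round $t+1$.

By $\beta$-accuracy, there are weights $0\le w_j\le\rho\min(\hat p_j,p_j)$ with sum $\beta\rho$. Lemma 3 gives
$$\mathbb E[Z_t\mid\text{history}]=\sum_j\hat p_j\Pr(j\preceq I,\ M>m)\ge V/\rho\ge\rho/C.$$
If $Z_t=1$ and $\tau_{\mathcal A}<\infty$, then $\mathcal A$ processes $J$ by time $\tau_{\mathcal A}$. The selected nodes are distinct. Therefore
$$\mathbb EZ_t\ge f_t/C,\qquad\sum_{t\ge0}Z_t\le\tau_{\mathcal A},\qquad Z_t=0\ \text{ for }t\ge\tau.\tag{6}$$

For (3) we argue as in the Garsia–Neveu lemma (Garsia, 1973). By (6),
$$\mathbb E(\tau\wedge n)^s\le\sum_{t<n}s(t+1)^{s-1}f_t\le sC\,\mathbb E\sum_{t<n}(t+1)^{s-1}Z_t\le sC\,\mathbb E\big[(\tau\wedge n)^{s-1}\tau_{\mathcal A}\big].$$
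Hölder's inequality gives (3) for $\tau\wedge n$. Now let $n\to\infty$.

For (4), put $\delta=\Pr(\tau_{\mathcal A}>T)$ and
$$y_t=\mathbb E\Big[\mathbb 1[\tau_{\mathcal A}\le T]\sum_{i\ge t}Z_i\Big].$$
By (6), $0\le y_t\le Tf_t$ and
$$y_t-y_{t+1}\ge f_t/C-\delta.\tag{7}$$
Thus $y_{t+1}\le(1-\frac1{CT})y_t+\delta$, which yields $y_t\le Te^{-t/(CT)}+CT\delta$.

If $n<CT$, then (4) is trivial. Otherwise let $k=\lceil CT\rceil$ and $t=n-k+1$, so that $t\ge n-CT\ge0$. Summing (7) from $t$ to $n$, and using that $f$ is nonincreasing, gives $k(f_n/C-\delta)\le y_t$. We conclude that
$$f_n\le C\delta+y_t/T\le2C\delta+e^{1-n/(CT)}.\qquad\square$$
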